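# The MAP score for sequence pattern models needs no minimum motif frequency

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximal a posteriori (MAP) score is used to decide whether a sequence contains a motif. Gupta proved that the score of the true alignment of an exact motif diverges when a certain factor $r$ is positive, a condition that fails for all sufficiently rare motifs. We find the exponential rate of the score maximized over alignments, and show that it needs no such condition. On three or more letters, it diverges for every exact motif at every positive frequency. For any stochastic motif of width $w$ that differs from the background, it diverges at all but at most $(w+1)/2$ frequencies. On i.i.d. data it tends to zero. For rare motifs we identify the optimal alignments, and show that order $\sqrt{n\log n}$ sites in $n$ letters are necessary and sufficient for divergence when both end columns of the motif differ from the background.

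## 1. Introduction: when does a motif score detect a motif?

A motif is a short pattern that recurs in a biological sequence, such as the binding site of a transcription factor. A motif-finding algorithm returns its best alignment whether or not a motif is present, so a rule is needed for choosing between a motif model and a pure background model. Gupta [4] proposed the MAP score for this purpose. It is the largest term, $MAP(A^*)$, in the sum over alignments that defines the Bayes factor.

The main result of [4], Theorem 2.1 there, concerns the true alignment $A^0$ of an exact motif occurring at frequency $c$ per letter. It states that $MAP(A^0)$ diverges exponentially if and only if an explicit factor $r$ is positive. For $MAP(A^*)$ this is only a sufficient condition. Since $r=c\log c+O(c)$, it excludes all small $c$. The theorem also leaves open the behavior of the maximized score for stochastic motifs and for data without a motif.

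We treat the maximized score in all these cases. The main idea is that certain greedy alignments lose nothing, on the exponential scale, against the background model. They can therefore profit from arbitrarily weak dependence between letters.

### 1.1. The stochastic dictionary model

We use the one-motif model of [4, 5], with an alphabet $\mathcal A$ of size $d\ge2$ and a fixed width $w\ge2$. Independent words are concatenated. With probability $\varepsilon=1-\rho$, a word is a single letter with law $\theta_0$. With probability $\rho$, it is a motif site, made of $w$ independent letters with laws $\Theta=(\theta_1,\dots,\theta_w)$. The motif is *exact* if each $\theta_j$ is a point mass at a letter $u_j$.

The data $S=X_1\cdots X_n$ are the first $n$ letters. Write $\phi=(\rho,\theta_0,\Theta)$. The site frequency and the letter frequencies are
$$c=\frac{\rho}{1+(w-1)\rho},\qquad \bar\theta=(1-wc)\theta_0+c\sum_{j=1}^w\theta_j .$$
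The true parameter is always assumed to have $\rho<1$ and $\theta_0(a)>0$ for all $a$.

Let $P_\phi$ be the law of the stationary two-sided version of the letter sequence. The data arise from this version by conditioning on a word starting at position 1, an event of probability at least $1/w$. Almost sure statements under $P_\phi$ therefore apply to the data.

As in [4], the motif model puts independent Dirichlet priors on $(\varepsilon\theta_0,\rho)$ and on the columns of $\Theta$. Call the joint prior $\Pi$. The background model is i.i.d., with a Dirichlet prior and marginal likelihood $p_0(S)$. All hyper-parameters are arbitrary fixed positive numbers.

## 2. Model selection with the maximized score

The closest earlier result is Gupta's theorem, and we know of no later weakening of its condition. Entropy approximations to alignment scores are standard; see Jensen et al. [6]. Zia and Moses [10] study false positives by large deviations, in a model with one site per sequence.

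Related ideas appear outside motif discovery. McGoff and Nobel [9] express optimal fits along a trajectory as optima over stationary couplings, and formula (2.3) below adapts their argument. Allahverdyan and Galstyan [1] show, in a solvable hidden Markov model, that maximizing over paths drives parameters to zero. Koloydenko, Kuljus and Lember [7] note that Dirichlet priors favor paths that attach a letter to a single state. Our contribution is to determine the sign of the optimum for the dictionary model, and its value for rare motifs.

### 2.1. The Bayes factor and the MAP score

An *alignment* $A$ is a collection of disjoint intervals of length $w$ in $\{1,\dots,n\}$, called its sites. Give position $i$ the label $Z_i=j$ if it is the $j$th position of a site, and $Z_i=0$ otherwise.

**Definition 1.** If $A$ has $m$ sites, its score is
$$MAP(A)=\frac1{p_0(S)}\int \rho^m(1-\rho)^{n-wm}\prod_{i=1}^n\theta_{Z_i}(X_i)\,\Pi(d\phi).$$
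Let $A^*$ be any maximizer, and let $A^0$ consist of the complete true sites. The Bayes factor is $BF=\sum_A MAP(A)\ge MAP(A^*)$.

### 2.2. Stationary couplings and greedy alignments

Put $T_i=\max(Z_i-1,0)$. Thus $T_i=0$ exactly when the alignment starts a new word at $i$. For a joint law of a letter $X$ and a label $Z$, define
$$\Phi=I(X;Z)-H(Z\mid T)=I(X;T)-H(Z\mid X,T).\tag{2.1}$$
Here $H$ is entropy and $I$ is mutual information. The two expressions agree because $T$ is a function of $Z$.

A *coupling* is a stationary law of $(X_i,Z_i)_{i\in\mathbb Z}$ in which $X$ has law $P_\phi$ and $Z$ is a concatenation of the blocks $0$ and $12\cdots w$. We evaluate $\Phi$ on its one-position marginal. The coupling given by the true labels has value
$$r=H(\bar\theta)-(1-wc)H(\theta_0)-c\sum_{j=1}^wH(\theta_j)-\{1-(w-1)c\}H(\rho,1-\rho).\tag{2.2}$$
For an exact motif this is the divergence factor (2.4) of [4].

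Let $B$ be a nonempty proper subset of $\mathcal A$. The *greedy rule* reads from left to right and opens a site at each letter of $B$ that is not already covered. After $w-1$ consecutive letters outside $B$, it is in state $T=0$ whatever happened earlier. It therefore defines a unique coupling, whose state $T_i^B$ is a function of the letters before position $i$.

For this coupling $H(Z\mid X,T)=0$, so its value is
$$I_B^+=I(X_0;T_0^B)\ge0 .$$
Let $I_B^-$ be the corresponding value for reading from right to left. Reversing time and the order of the columns leaves $\Phi$ unchanged, since $H(Z\mid T)$ depends only on the site frequency.

### 2.3. Asymptotic results for the maximized score

Define a vector polynomial and a scalar polynomial by
$$f(z)=\sum_{j=1}^w(\theta_j-\theta_0)z^{j-1},\qquad Q(z)=1+\rho(z+\dots+z^{w-1}).$$
Call $\phi$ *resonant* if $Q$ has complex zeros $z_1,z_2$ such that $f(z_1)=0$ and $f(1/z_2)=0$.

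**Theorem 2.1.** *Let $0<\rho<1$. Almost surely, $n^{-1}\log MAP(A^0)\to r$ and*
$$\frac1n\log MAP(A^*)\longrightarrow r^*:=\max_{\text{couplings }\lambda}\Phi(\lambda)\ \ge\ \max\Big\{r,\ \max_{B,\pm}I_B^\pm\Big\}.\tag{2.3}$$
*The rate $r^*$ is strictly positive under each of the following conditions.*

*(i) The motif is exact, and there are letters $a\ne u_1$ and $b\notin\{a,u_w\}$. Such letters always exist if $d\ge3$. In this case*
$$r^*\ge 2\left\{\rho\,\bar\theta(a)\bar\theta(b)/w\right\}^2 .$$

*(ii) Some letter $a$ satisfies $\{\theta_1(a)-\theta_0(a)\}\{\theta_w(a)-\theta_0(a)\}<0$.*

*(iii) $P_\phi$ is not i.i.d. and $\phi$ is not resonant.*

*If some column of $\Theta$ differs from $\theta_0$, then (iii) holds for all but at most $(w+1)/2$ values of $\rho$. If $d\ge3$, then for each $\theta_0$ and Lebesgue-almost every $\Theta$, it holds for every $\rho$.*

Divergence is useful only if it does not also occur under the background model.

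**Theorem 2.2.** *Suppose that $P_\phi$ is i.i.d., as it is when $\rho=0$. There is $\kappa>0$ such that, almost surely,*
$$MAP(A^*)\le BF\le n^{-\kappa}\quad\text{for all large }n .$$

Two cases show what these theorems give for model selection.

**Case 1: Exact motif in DNA, RNA or protein.** Almost surely, $MAP(A^*)\to\infty$ if $c>0$, and $MAP(A^*)\to0$ if $c=0$. Comparing the score with 1 is thus strongly consistent, whatever the sign of $r$. This includes repeat motifs. It also includes exact motifs of width 6 at the small frequencies for which [4, Section 2.4] finds $r<0$.

**Case 2: Stochastic motif.** The same consistency holds at every frequency if some letter is enriched in one end column and depleted in the other. For $d\ge3$ it also holds at every frequency for almost every weight matrix.

## 3. Sensitivity of the MAP score to the motif frequency

### 3.1. The exact rate for rare motifs

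For small $c$, the maximum in (2.3) reduces to a finite one. Each $I_B^\pm$ can be computed from the stationary law of a Markov chain with $w^2$ states, described in Appendix A.

**Theorem 3.1.** *Given $\theta_0$ and $w$, there is $\rho_0>0$ such that, for $0<\rho<\rho_0$ and every $\Theta$,*
$$r^*=\max_{B,\pm}I_B^\pm .$$
*If this value is positive, every maximizing coupling is greedy. Almost surely, the proportion of sites of $A^*$ that overlap a true site is then at most $2wc/\min_a\bar\theta(a)+o(1)$.*

For a very rare motif, then, the score selects the correct model through an alignment whose sites are nearly all false.

### 3.2. Local analysis at vanishing frequency

**Theorem 3.2.** *Fix $\theta_0$ and $\Theta$ with $\theta_1\ne\theta_0$ and $\theta_w\ne\theta_0$, as is true of every exact motif. Let $\rho=\rho_n\to0$. There are constants $C_1,C_2>0$ with the following properties.*

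*(i) If $\rho_n\ge C_2\sqrt{(\log n)/n}$, then $MAP(A^*)\to\infty$ in probability.*

*(ii) If $\rho_n\le C_1\sqrt{(\log n)/n}$, then $BF\to0$, and hence $MAP(A^*)\to0$, in probability.*

The MAP score and the full Bayes factor thus need the same order of sites, $\sqrt{n\log n}$. The condition $r>0$ requires order $n$ sites.

Proofs are given in the Appendices.

## 4. Discussion and conclusions

The factor $r$ governs the score of the true alignment, but its sign does not decide whether the maximized score detects a motif. The maximized score is consistent over a much larger range. In the rare-motif part of that range, a large score is evidence of dependence between letters and gives no support to the reported sites. These conclusions concern the global maximizer, which a local search need not find.

Some questions remain. We have not determined the sign of $r^*$ at resonant, non-i.i.d. parameters that satisfy neither (i) nor (ii) of Theorem 2.1. The constant $\rho_0$ comes from a compactness argument, and $C_1$ and $C_2$ are not matched. Dictionaries with several motifs are not treated.

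## Appendix A: Preliminary lemmas

Throughout, $C$ denotes a positive constant that may change from line to line.

Let $U_i\in\{0,\dots,w-1\}$ be the state $T_i$ of the true labels. Define $M_a(s,s')=\mathbb P(X_i=a,U_{i+1}=s'\mid U_i=s)$. Its possibly nonzero entries are
$$M_a(0,0)=\varepsilon\theta_0(a),\qquad M_a(0,1)=\rho\theta_1(a),\qquad M_a(s,s+1)=\theta_{s+1}(a)\quad(1\le s<w),$$
where state $w$ means state 0. The transition matrix $M=\sum_aM_a$ has stationary row vector $\pi\propto(1,\rho,\dots,\rho)$, and
$$P_\phi(x_1\cdots x_k)=\pi M_{x_1}\cdots M_{x_k}\mathbf 1 .$$
This formula defines $P_\phi$ on the whole closed parameter space. The pair $(U_i,T_i^B)$ is also a Markov chain, with $w^2$ states.

**Lemma A.1.** *Let $\phi$ be in the closed parameter space, with $\rho>0$. Suppose $P_\phi$ is i.i.d. with a strictly positive letter law $\theta$. Then there is $j\in\{1,\dots,w\}$ such that*
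$$\varepsilon\theta_0+\rho\theta_j=\theta,\qquad \theta_i=\theta\quad\text{for all } i\in\{1,\dots,w\}\setminus\{j\}.$$

*Proof.* Take $t\in(0,\infty)^d$ with $\theta\cdot t=1$. The nonnegative matrix $M(t)=\sum_at_aM_a$ is irreducible, and $\pi M(t)^k\mathbf 1=1$ for all $k$. Its Perron eigenvalue is therefore 1. Eliminating the coordinates of a Perron eigenvector gives
$$\rho\prod_{i=1}^w(\theta_i\cdot t)=1-\varepsilon\,\theta_0\cdot t .$$
This polynomial identity extends to the hyperplane $\theta\cdot t=1$. Each factor on the left is affine there and equals 1 at $t=\mathbf 1$. Comparing degrees shows that at most one factor is nonconstant. A constant factor has $\theta_i=\theta$, because the hyperplane spans $\mathbb R^d$. Removing $w-1$ constant factors gives the remaining equation. ∎

**Lemma A.2.** *Fix $\theta_0$ and $B$. The following bounds are uniform in $\Theta$ and $\rho\le1/2$.*

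*(a) The probability that $L$ consecutive positions contain no run of $w-1$ letters outside $B$ is at most $Ce^{-L/C}$.*

*(b) Let $g$ be a function of $(U_i,T_i^B,X_i)$ with $|g|\le1$ and stationary mean zero. From any initial state, the sum of $g$ over $L$ positions, consecutive or spaced $w$ apart, has $L^4$ norm at most $C\sqrt L$.*

*Proof.* Start from any state at time $i$. With probability at least $(\min_a\theta_0(a)/2)^{2w}$, all positions after the current word, up to $i+2w$, are background letters outside $B$. This gives (a).

On that event $(U,T^B)=(0,0)$ at time $i+2w+1$. Hence the chain and its $w$-step skeleton satisfy a uniform Doeblin condition, and their Poisson equations for $g$ have uniformly bounded solutions. The sum in (b) is then a martingale with bounded increments, plus a bounded remainder. Azuma's inequality gives the bound. ∎

## Appendix B: Proof of Theorem 2.1

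**The limit.** For fixed $\alpha>0$ and all integers $k\ge0$, Stirling's formula gives $\log\Gamma(k+\alpha)=k\log k-k+O(\log(k+2))$. Apply this to the Dirichlet integrals in Definition 1. Up to $O(\log n)$, the logarithms of the numerator and denominator are $-n\{H(X\mid Z)+H(Z\mid T)\}$ and $-nH(X)$. These entropies are taken under the empirical law $\hat\lambda_A$ of $(X_i,Z_i)$. Uniformly in $S$ and $A$, therefore,
$$\log MAP(A)=n\Phi(\hat\lambda_A)+O(\log n).\tag{B.1}$$
The ergodic theorem now gives the limit for $A^0$.

The set of couplings is compact and $\Phi$ is continuous, so $r^*$ is attained. Almost surely, all block frequencies of $X$ converge to those of $P_\phi$. Every subsequential limit of the joint block frequencies of $S$ and $A^*$ is then a coupling. By (B.1), the upper limit in (2.3) is at most $r^*$.

Conditional entropy is concave in the joint law, so $\Phi$ is convex on couplings. Since $P_\phi$ is ergodic, almost all ergodic components of a coupling are couplings. Some maximizer is therefore ergodic. By the ergodic theorem, almost every letter sequence admits labels whose empirical law converges to the marginal of this maximizer. Deleting incomplete sites at the two ends changes at most $2w$ labels and gives an alignment.

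This proves (2.3). It also shows that every subsequential limit obtained from $A^*$ is a maximizer.

**An identity for the greedy coupling.** Take $B=\{a\}$ and write $T=T^B$. In the stationary regime, define row vectors $v_t$ by $v_t(s)=\mathbb P(T_0=t,U_0=s)$. Since $T_0$ depends only on earlier letters,
$$v_1=v_0M_a,\qquad v_{t+1}=v_tM\quad(1\le t\le w-2),\qquad \sum_tv_t=\pi .\tag{B.2}$$
Put $p=v_0\mathbf 1$ and $q=v_1\mathbf 1$. Then $q\le p$ and $p+(w-1)q=1$, so $p\ge1/w$. Every occurrence of $a$ is covered by a site, so $q\ge\bar\theta(a)/w$.

Let $y=v_1-q\pi$ and $e_b=M_b\mathbf 1$, and set
$$D_t(b)=\mathbb P(T_0=t,X_0=b)-\mathbb P(T_0=t)\bar\theta(b).$$
Then $D_t(b)=yM^{t-1}e_b$ for $1\le t<w$, and $\sum_tD_t(b)=0$. Pinsker's inequality gives
$$r^*\ge I^+_{\{a\}}\ge2\max_{t,b}D_t(b)^2 .\tag{B.3}$$

The characteristic polynomial of $M$ is
$$x^w-\varepsilon x^{w-1}-\rho=(x-1)\{x^{w-1}+\rho(x^{w-2}+\dots+1)\}.$$
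The second factor is the characteristic polynomial of $M$ on the invariant space of row vectors with sum zero. This space contains $y$. By the Cayley–Hamilton theorem,
$$yM^{w-1}=-\rho\,y(I+M+\dots+M^{w-2}),\qquad M^{w-1}-\varepsilon M^{w-2}=\rho M^{-1}.\tag{B.4}$$
The first relation gives $yM^{w-1}e_b=\rho D_0(b)$. The second then gives
$$\rho D_0(b)-\varepsilon D_{w-1}(b)=\rho\{v_0M_aM^{-1}e_b-q\bar\theta(b)\}.$$
The solution $h$ of $Mh=e_b$ is
$$h_0=\theta_w(b),\qquad h_1=\theta_1(b)+\frac\varepsilon\rho\{\theta_0(b)-\theta_w(b)\},\qquad h_s=\theta_s(b)\quad(2\le s<w).$$
Introduce the weights $\omega_0=\varepsilon v_0(0)$, $\omega_1=\rho v_0(0)$, and $\omega_s=v_0(s-1)$ for $2\le s\le w$. They satisfy $\sum_s\omega_s=p$ and $\sum_s\omega_s\theta_s(a)=q$. Substituting $h$, we obtain
$$\rho D_0(b)-\varepsilon D_{w-1}(b)=\rho\Big[\sum_{s=0}^w\omega_s\theta_s(a)\theta_s(b)-q\bar\theta(b)-\omega_0\{\theta_1(a)-\theta_0(a)\}\{\theta_w(b)-\theta_0(b)\}\Big].\tag{B.5}$$

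**Condition (i).** Here $\theta_1(a)=\theta_w(b)=0$, and $\theta_s(a)\theta_s(b)=0$ for $s\ge1$. The right side of (B.5) is therefore $-\rho q\bar\theta(b)$. Since $\rho+\varepsilon=1$, one of $|D_0(b)|$ and $|D_{w-1}(b)|$ is at least $\rho q\bar\theta(b)$. The bound follows from (B.3) and $q\ge\bar\theta(a)/w$.

**Condition (ii).** Suppose $r^*=0$, and take $b=a$. All $D_t(a)$ vanish, so $\bar\theta(a)=q/p$. By Cauchy–Schwarz, $\sum_s\omega_s\theta_s(a)^2\ge q^2/p$. Also $\omega_0>0$, because a long run of background letters other than $a$ leads to $U=T=0$. The right side of (B.5) is thus strictly positive, a contradiction.

**Condition (iii).** Suppose $r^*=0$, and first assume that $f$ and $Q$ have no common zero. Consider the space of complex row vectors
$$\mathcal U=\{x:\ x\mathbf 1=0,\ \ xM^ke_b=0\text{ for all }k\ge0,\ b\in\mathcal A\}.$$
It is invariant under the invertible matrix $M$. If it is nonzero, it contains an eigenvector $x$ with some eigenvalue $1/z$. The eigenvector equations give $x=(1,\rho z,\dots,\rho z^{w-1})$ up to scale. Then
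$$x\mathbf 1=Q(z),\qquad (xe_b)_{b\in\mathcal A}=Q(z)\theta_0+\rho f(z).$$
Both must vanish, contrary to assumption. Hence $\mathcal U=\{0\}$.

By (B.3) and (B.4), the vector $y$ belongs to $\mathcal U$, so $y=0$. Now (B.2) gives $v_t=q\pi$ for $t\ge1$, then $v_0=p\pi$, and finally $\pi M_a=(q/p)\pi$. Multiplying by $\mathbf 1$ identifies $q/p=\bar\theta(a)$. This holds for every letter $a$, so $P_\phi$ is i.i.d.

The reversed sequence follows the same model with the columns reversed, and its vector polynomial is $z^{w-1}f(1/z)$. If $\phi$ is not resonant, the preceding argument applies in at least one direction. This proves $r^*>0$ under (iii).

**The exceptional frequencies.** Assume $f\not\equiv0$. A zero $z$ of $Q$ satisfies $z\neq1$ and $\varepsilon z+\rho z^w=1$, which forces $|z|>1$. It also determines $\rho$. Each resonant value of $\rho$ therefore uses one zero of $f$ outside the unit circle and one inside, and different values use different zeros. There are at most $(w-1)/2$ such values.

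If $P_\phi$ is i.i.d., Lemma A.1 gives $\theta_i-\theta_0=\rho(\theta_j-\theta_0)$ for all columns $i\ne j$. So $j$ is the unique column farthest from $\theta_0$, and $\rho$ is determined. This adds at most one exceptional value. In this case $f$ is a fixed vector times a scalar polynomial of degree $w-1$, so $f$ has a zero.

There are consequently no exceptional values when $f$ has no zero. If $d\ge3$, the coefficients of two coordinates of $f$ vary freely over an open set. Their resultant is then nonzero for almost every $\Theta$. ∎

## Appendix C: Proof of Theorem 2.2

We follow the general method of bounding the prior mass near the true law, as in Chambaz and Rousseau [3]. Here the parameter is not identifiable and the prior density may be unbounded. Let $\theta$ be the true letter law, which is strictly positive, and write $\theta(x)=\prod_i\theta(x_i)$ for a word $x$. In this appendix, $\phi$ ranges over the closed parameter space.

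**Prior mass.** Let $\mathcal N$ be the set of $\phi$ for which $P_\phi$ is i.i.d. with letter law $\theta$. Each $P_\phi(x)$ is a polynomial in $\phi$ divided by $1+(w-1)\rho$. By Hilbert's basis theorem, there is $L\ge1$ such that $\mathcal N$ is the zero set of
$$g(\phi)=\max_{|x|\le L}|P_\phi(x)-\theta(x)|.$$

We use the Łojasiewicz inequality [2, Corollary 2.6.7]. If $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le C|g_2|^\sigma$ for some $\sigma>0$. Thus $\operatorname{dist}(\phi,\mathcal N)\le Cg(\phi)^\sigma$. By Lemma A.1, $g(\phi)\le\delta$ implies one of the following:

1. $\rho\le C\delta^\sigma$ and $|\theta_0-\theta|\le C\delta^\sigma$.
2. For some motif columns $i\ne j$, $|\theta_i-\theta|\le C\delta^\sigma$ and $|\varepsilon\theta_0+\rho\theta_j-\theta|\le C\delta^\sigma$.

It also implies $|\bar\theta(\phi)-\theta|\le C\delta$.

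Under $\Pi$, the variables $\rho,\theta_0,\dots,\theta_w$ are independent, with Beta or Dirichlet laws. Any ball of radius $s$ has mass at most $Cs^{\tau}$ under each of these laws, for some $\tau>0$, because Beta distribution functions are Hölder continuous. Put $\theta_{\min}=\min_a\theta(a)$ and take $\delta$ small.

First suppose $\rho\le\theta_{\min}/4$. In either case all coordinates of $\theta_0$ are at least $\theta_{\min}/2$, and its prior density is bounded on that region. Given the other variables, the constraint on $\bar\theta$ confines $\theta_0$ to a ball of radius $C\delta$. Integrating over $\theta_0$ contributes $C\delta^{d-1}$. The constraint on $\rho$ in case 1, or on $\theta_i$ in case 2, contributes a further $C\delta^{\sigma\tau}$.

Now suppose $\rho>\theta_{\min}/4$. Only case 2 is possible. Integrate first over $\theta_i$, which is bounded away from the boundary. The constraint on $\bar\theta$ again contributes $C\delta^{d-1}$. Given $\rho$ and $\theta_0$, the column $\theta_j$ lies in a ball of radius $C\delta^\sigma$. Altogether,
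$$\Pi(g\le\delta)\le C\delta^{d-1+\sigma\tau}.\tag{C.1}$$

**Typical sequences.** For $|x|\le L$, let $F_n(x)$ count the occurrences of $x$ in the first $n$ letters. For a sequence starting at a word boundary, this is a function of $n$ independent words. Changing one word changes it by at most a constant $C$. The bounded differences inequality [8] bounds the probability of a deviation $t$ from its mean by $2\exp\{-2t^2/(nC^2)\}$.

The stationary sequence is obtained by prefixing fewer than $w$ letters, which changes the count by $O(1)$. Uniformly in $\phi$, therefore,
$$P_\phi\{|F_n(x)/n-P_\phi(x)|>\delta\}\le Ce^{-n\delta^2/C}.\tag{C.2}$$

Let $\delta_n=n^{-1/2}\log n$, and let $E_n$ be the event that $|F_n(x)/n-\theta(x)|\le\delta_n$ for all $|x|\le L$. Put $\bar P=\int P_\phi\,\Pi(d\phi)$. By (C.1) and (C.2), for some $\kappa>0$,
$$\bar P(E_n)\le\Pi(g\le2\delta_n)+Ce^{-(\log n)^2/C}\le Cn^{-(d-1)/2-2\kappa}.$$
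Under the i.i.d. law $\mathbb P_\theta$, the complement of $E_n$ has probability at most $Ce^{-(\log n)^2/C}$.

**The Bayes factor.** For fixed $\phi$, the complete likelihood summed over alignments is the probability that the concatenation begins with $S$ and a word ends at $n$. This is at most $wP_\phi(S)$. On $E_n$, for large $n$, all letter counts are of order $n$, and Stirling's formula gives $p_0(S)\ge C^{-1}n^{-(d-1)/2}\theta(S)$. Hence, on $E_n$,
$$BF_n\le Cn^{(d-1)/2}R_n,\qquad R_n=\bar P(S)/\theta(S).$$
Under $\mathbb P_\theta$, the process $(1_{E_m}R_n)_{n\ge m}$ is a nonnegative martingale with mean $\bar P(E_m)$. The maximal inequality and a union bound on the complements of $E_m,\dots,E_{2m}$ give
$$\mathbb P_\theta\{BF_n>n^{-\kappa}\text{ for some }n\in[m,2m]\}\le Cm^{-\kappa}.\tag{C.3}$$
Apply the Borel–Cantelli lemma with $m$ running through the powers of 2. ∎

## Appendix D: Proof of Theorem 3.1

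Call a coupling *empty* if $Z_0=0$ almost surely, and a *tiling* if $Z_0\ne0$ almost surely.

**Lemma D.1.** *If $X$ is i.i.d. with strictly positive law $\theta$, then every coupling with $\Phi\ge0$ is empty, a tiling, or greedy in one of the two directions.*

*Proof.* Put $Y_i=(X_i,Z_i)$. The entropy rate of $Y$ is at least that of $X$, and $T_0$ is a function of $Z_{-1}$. Hence
$$H(\theta)\le H(Y_0\mid Y_{-1},Y_{-2},\dots)\le H(Y_0\mid T_0)=H(\theta)-\Phi .$$
Equality must hold throughout. So $\Phi=0$, and $Y_0$ is independent of the past given $T_0$. The coupling is therefore the joint law of letters and true labels in a dictionary model with some parameter $\phi'$.

If $\rho'=0$ the coupling is empty, and if $\rho'=1$ it is a tiling. Otherwise, let $j$ be the column given by Lemma A.1. Substitution in (2.1) yields
$$\Phi=-\mathbb P(Z_0\in\{0,j\})\,H(Z_0\mid X_0,\ Z_0\in\{0,j\}).$$
Thus $\theta'_j$ and $\theta'_0$ have complementary supports $B$ and $\mathcal A\setminus B$. Every letter of $B$ lies in a site, and every site has a letter of $B$ in column $j$. For $j=1$ or $j=w$, this is a greedy rule.

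Suppose $1<j<w$. With positive probability, positions $0$ and $w-1$ carry letters of $B$, and no other position within distance $2w$ of them does. A site with column $j$ at one of these positions does not cover the other. Each must therefore be column $j$ of its own site. These two sites overlap, which is impossible. ∎

We claim that, for small $\rho$ and every $\Theta$, each maximizer is empty, greedy, or a tiling with $\Phi=0$. If not, there are parameters with $\rho_l\to0$ and maximizers $\lambda_l$ of none of these kinds. Pass to a subsequence with $\lambda_l\to\lambda$. Under $\lambda$ the letters are i.i.d. with law $\theta_0$, and $\Phi(\lambda)\ge0$. We rule out each possibility in Lemma D.1.

Probabilities below are taken under $\lambda_l$, and constants do not depend on $l$. We use two elementary bounds. Since $\mathbb P(T_0=0)\ge1/w$, if $k$ is either $\mathbb P(Z_0=0)$ or $\mathbb P(Z_0=1)$, then
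$$H(Z_0\mid T_0)\ge k\log\frac1{wk}.\tag{D.1}$$
Bounding relative entropy by $\chi^2$ divergence gives
$$I(X_0;Z_0)\le\sum_{a,j}\frac{\operatorname{Cov}(1\{X_0=a\},1\{Z_0=j\})^2}{\bar\theta(a)\,\mathbb P(Z_0=j)},\tag{D.2}$$
where labels of probability zero are omitted.

**The limit is empty.** Here $k=\mathbb P(Z_0=1)$ is positive and tends to zero. Every covariance in (D.2) is $O(k)$, so $I(X_0;Z_0)=O(k)$. By (D.1), $\Phi(\lambda_l)<0$ for large $l$, a contradiction.

**The limit is a tiling.** Here $k=\mathbb P(Z_0=0)\to0$. Fix $a$ and $j\ge1$, and put
$$\zeta_i=1\{Z_{iw}=j\},\qquad W_L=\sum_{i=0}^{L-1}\big(1\{X_{iw}=a\}-\bar\theta(a)\big),\qquad m_L=\frac{\mathbb E(\zeta_0W_L)}L .$$
Then $m_1$ is the covariance in (D.2). Lemma A.2(b) gives $\|W_L\|_4\le C\sqrt L$, and hence $|m_L|\le CL^{-1/2}$.

Labels have period $w$ on any interval that contains no label 0. Therefore $\mathbb P(\zeta_{-L}\ne\zeta_0)\le(Lw+1)k$. By stationarity and Hölder's inequality,
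$$|m_{2L}-m_L|=\frac{|\mathbb E\{(\zeta_{-L}-\zeta_0)W_L\}|}{2L}\le Ck^{3/4}L^{1/4}.$$

If $k=0$, letting $L\to\infty$ through powers of 2 gives $m_1=0$. Then $\lambda_l$ is a tiling with $\Phi=0$, which was excluded.

If $k>0$, sum over powers of 2 up to order $1/k$. This gives $|m_1|\le C\sqrt k$. Since $\mathbb P(Z_0=j)\to1/w$ for $j\ge1$, these terms of (D.2) are $O(k)$. The terms with $j=0$ are also $O(k)$. By (D.1), again $\Phi(\lambda_l)<0$ for large $l$.

**The limit is greedy.** Reversing time if necessary, assume that it reads from left to right with set $B$. Let
$$k=\mathbb P\big(T_0=0,\ Z_0\ne1\{X_0\in B\}\big)$$
be the frequency of violations of the rule. Then $k\to0$, and $k>0$ because $\lambda_l$ is not greedy.

Under $\lambda$, the pair $(X_0,T_0)$ has a strictly positive product law. So for large $l$, all probabilities $\mathbb P(X_0=a,T_0=0)$ exceed some $\eta>0$. Keeping only the violations in the conditional entropy gives
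$$H(Z_0\mid X_0,T_0)\ge k\log(\eta/k).$$

Compute $T^B$ from the same letters. If positions $-L,\dots,-1$ contain no violation and contain a run of $w-1$ letters outside $B$, then $T_0=T_0^B$. By Lemma A.2(a), with $L$ a suitable multiple of $\log(1/k)$,
$$\mathbb P(T_0\ne T_0^B)\le Lk+Ce^{-L/C}\le Ck\log(1/k).$$
The laws of $(X_0,T_0)$ and $(X_0,T_0^B)$ thus converge to the same strictly positive product law. Mutual information is smooth near that law and has zero derivative there. By the mean value theorem,
$$I(X_0;T_0)-I_B^+=o\{k\log(1/k)\}.$$
Now (2.1) gives $\Phi(\lambda_l)<I_B^+$ for large $l$, contradicting maximality.

The claim follows, and with it the formula for $r^*$. If $r^*>0$, all maximizers are greedy and have site frequency at least $\min_a\bar\theta(a)/w$. By Appendix B, this also bounds the lower limit of the site frequency of $A^*$. There are $cn+o(n)$ true sites, and each overlaps at most two sites of $A^*$. ∎

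## Appendix E: Proof of Theorem 3.2

**(i)** Choose $a$ and $b$ so that $\Delta=\{\theta_1(a)-\theta_0(a)\}\{\theta_w(b)-\theta_0(b)\}\ne0$. In (B.5), we have $\omega_s\le\rho$ for $s\ge1$, and
$$\omega_0=p+O(\rho),\qquad q=p\theta_0(a)+O(\rho),\qquad \bar\theta=\theta_0+O(\rho).$$
The right side of (B.5) is therefore $-\rho p\Delta+O(\rho^2)$. Since $p\ge1/w$, for small $\rho$ some $t$ satisfies $|D_t(b)|\ge\rho|\Delta|/(2w)$.

Run the greedy rule with $B=\{a\}$ on $S$. By Lemma A.2(b), the empirical version of $D_t(b)$ differs from it by $O_P(n^{-1/2})$, which is $o_P(\rho_n)$. Deleting a final incomplete site changes $n\Phi$ by $O(\log n)$. By (B.1) and Pinsker's inequality, with probability tending to one,
$$\log MAP(A^*)\ge\frac{\Delta^2}{8w^2}\,n\rho_n^2-C\log n .$$
This tends to infinity if $C_2$ is large enough.

**(ii)** Fix a word $x$ of length $i$ and a state $s$ with $1\le s\le\min(i,w-1)$. Let $G$ be the event that the first $i-s$ letters agree with $x$ and a word starts at $i-s+1$. Then
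$$\mathbb P(X_1\cdots X_i=x,\ U_{i+1}=s)\le\rho\,\mathbb P(G),\qquad \mathbb P(X_1\cdots X_i=x)\ge\{\varepsilon\min_a\theta_0(a)\}^s\,\mathbb P(G).$$
Hence $\mathbb P(U_{i+1}\ne0\mid X_1,\dots,X_i)\le C\rho$. Given any past, the law of the next letter is therefore within $C\rho$ of $\theta_0$.

Let $\Lambda_n$ be the likelihood ratio of the data law to the i.i.d. law $\theta_0$. Conditioning one letter at a time gives $\mathbb E_{\theta_0}\Lambda_n^2\le(1+C\rho_n^2)^n$. By Cauchy–Schwarz and (C.3),
$$\mathbb P(BF_n>n^{-\kappa})\le\big(Cn^{-\kappa}e^{Cn\rho_n^2}\big)^{1/2}.$$
This tends to zero if $C_1$ is small enough. ∎
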